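# Decentralized Saddle Point Problems on Simplices in $\tilde\Theta(\varepsilon^{-1/2})$ Communication Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex-concave saddle point problems on a product of simplices, where the objective is an average of functions held by the nodes of a network. Decentralized Mirror-Prox reaches duality gap $\varepsilon$ in $O(\varepsilon^{-1})$ communication rounds, which is optimal in the Euclidean setup. We show that in the entropic setup the optimal exponent is $1/2$. For every objective that is $L$-smooth in the $\ell_1$-norm, a randomized algorithm needs $\tilde O(D\sqrt{L/\varepsilon})$ rounds on a network of diameter $D$, and $\mathrm{poly}(L/\varepsilon,\log n)$ gradient calls per node in dimension $n$. In high dimension we prove a matching lower bound on every network, without a linear span assumption. A second variant improves on Mirror-Prox even if a round allows only one gradient call per node and one vector per message.

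## 1. Introduction

Saddle point problems (SPPs) on simplices arise in games, robust learning and smooth reformulations of non-smooth problems. When the data are spread over a network, the number of communication rounds often determines the running time.

Rogozin et al. [1] gave a decentralized version of Mirror-Prox [2] for general proximal setups. On simplices, their main result (Theorem 3.5, with Chebyshev acceleration) yields $\tilde O(\sqrt\chi\,(L+M)/\varepsilon)$ rounds. Here $\chi$ is the condition number of the network and $M$ bounds the Euclidean norms of the local gradients. They proved optimality only in the Euclidean setup. Other tight results for distributed SPPs [3, 4, 5] concern the Euclidean geometry or gradient-span methods, and none gives a rate better than $\varepsilon^{-1}$ for general convex-concave objectives.

For *bilinear* objectives on simplices, Karmarkar, O'Carroll and Sidford [6] showed that $\tilde O(\varepsilon^{-2/3})$ matrix-vector products suffice, and this is optimal [7, 8]. So a method that evaluates one gradient per exchange cannot get below the exponent $2/3$. Their method learns the payoff matrix, and does not apply to nonlinear objectives.

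In this paper we obtain the exponent $1/2$ for *all* smooth convex-concave objectives, by evaluating many gradients per exchange.

The proof uses several known ideas.

- Our potential is a discrete form of the Lyapunov function of best-response and logit dynamics [9], written with accuracy certificates [10].
- Reweighting one batch of smoothed gradients to optimize in a small region is due to [11, 12], for Gaussian noise in Euclidean space.
- Predicting implicit steps is central to recent high-order methods [13], and regions of small KL divergence are used in [6].
- We also use exponential perturbations [14], Maurey's empirical method [15], and doubling of weights as in online covering [16].

The main new ingredient is a noise that stays inside the simplices, follows the iterates, and changes slowly enough to keep the smoothed operator almost monotone.

**Contribution.** Let $\kappa=L/\varepsilon$, and note that $D=\tilde O(\sqrt\chi)$.

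- We give an algorithm with $\tilde O(D\sqrt\kappa)$ rounds (Theorem 3.6). It pays for this with more gradient calls and longer messages than Mirror-Prox.
- With the per-round resources of Mirror-Prox, we obtain $\tilde O(\chi^{1/4}\kappa+\sqrt\chi\,\kappa^{2/3})$ rounds in place of $\tilde O(\sqrt\chi\,\kappa)$ (Theorem 3.7).
- We prove the lower bound $\Omega(D\sqrt\kappa)$. For the same class of algorithms the Euclidean bound remains $\Omega(D\kappa)$, so the gain comes from the geometry (Theorem 4.2).

**Paper organization.** Section 2 states the problem and introduces smoothing. Section 3 contains the algorithm and the main result, and Section 4 the lower bounds. Section 5 treats polytopes and local variables. Technical proofs are in the appendices.

**Notation.** Let $\mathcal Z=\Delta_{n_x}\times\Delta_{n_y}\subset\mathbb R^n$, with $n_x,n_y\ge2$. The coordinates of $x$ and of $y$ form two *blocks*. We write $u^{[j]}$ for $u$ with the block not containing $j$ set to zero. The divergence $\mathrm{KL}$ is summed over both blocks, so $\mathrm{KL}(v\|v')\ge\frac14\|v-v'\|_1^2$. The letters $c,C$ and the sign $\lesssim$ refer to absolute constants, $\tilde O$ hides logarithmic factors, and $\operatorname{avg}_b=\frac1B\sum_{b=1}^B$.

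## 2. Problem statement

We consider the problem

$$\min_{x\in\Delta_{n_x}}\max_{y\in\Delta_{n_y}} f(x,y)=\frac1m\sum_{i=1}^m f_i(x,y).$$

The goal is a point $z=(x,y)$ with $\mathrm{Gap}(z)=\max_{y'}f(x,y')-\min_{x'}f(x',y)\le\varepsilon$. We assume $\kappa\ge2$.

**Assumption 2.1.** The functions $f_i$ are differentiable. Their average $f$ is convex-concave on $\mathcal Z$, and $\|\nabla f(z)-\nabla f(z')\|_\infty\le L\|z-z'\|_1$ for all $z,z'\in\mathcal Z$.

This follows from the assumptions of [1] with $\ell_1$-norms. Put $G=(-\nabla_xf,\nabla_yf)$. For $U,U'\in\mathcal Z$ and $u=(x,y)\in\mathcal Z$,

$$f(U_x,y)-f(x,U_y)\le\langle G(U),u-U\rangle,\qquad \langle G(U)-G(U'),U-U'\rangle\le0. \tag{1}$$

### 2.1. Decentralized setup and communication

The nodes form a connected graph of diameter $D\ge1$, and node $i$ can evaluate $\nabla f_i$. In one round, neighbors exchange messages. As in [1, Assumption 4.1], the length of a message is unrestricted unless stated otherwise.

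Let $W$ be a symmetric positive semidefinite matrix supported on the edges and the diagonal, with kernel $\operatorname{span}\{\mathbf 1\}$. Let $\chi=\lambda_{\max}(W)/\lambda_{\min}^+(W)$. Then

$$D\le\lceil\sqrt\chi\ln(2m)\rceil.$$

Indeed, a rescaled Chebyshev polynomial $P$ of this degree has $P(0)=1$ and $|P|<1/m$ on the nonzero spectrum. Hence all entries of $P(W)$ are positive.

We fix a root node and a breadth-first spanning tree. In a *batch*, the root sends $q$ points down the tree, and the local gradients are summed on the way back. A batch takes $2D$ rounds and $q$ calls per node. If a round allows one vector per message and one call per node, pipelining serves the batch in $O(D+q)$ rounds.

The root also solves auxiliary convex problems, which we treat as exact. It broadcasts the output, so the nodes end in exact consensus.

### 2.2. Smoothed reformulation

Let $H$ be an upper bound on the Lipschitz constant of $G$. Fix a finite list of *sizes* $a(r)>0$. A *noise law* $p=(p_r)_r$ describes independent, finitely supported *draws* $\xi_r\sim p_r$ with $\|\xi_r\|_1\le2a(r)$. The law in which all draws vanish is denoted by $0$. Put

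$$\operatorname{dist}(p,p')=64H\sum_r a(r)^2\,d_{\rm TV}(p_r,p_r').$$

A *probe* is a pair $(Z,p)$ such that the random point $U=Z+\sum_r(\xi_r-\mathbb E\xi_r)$ always lies in $\mathcal Z$. Its *score* is $g(Z,p)=\mathbb E\,G(U)$.

**Lemma 2.2.** For probes $(Z,p)$ and $(Z',p')$ with scores $g,g'$, and for $u=(x,y)\in\mathcal Z$,

$$\langle g-g',Z-Z'\rangle\le\operatorname{dist}(p,p'),\qquad f(Z_x,y)-f(x,Z_y)\le\langle g,u-Z\rangle+\operatorname{dist}(p,0).$$

*Proof.* Couple $\xi_r$ and $\xi_r'$ maximally, independently over $r$. Let $Y_r=\xi_r-\xi'_r-\mathbb E(\xi_r-\xi_r')$. Then $\mathbb E\|Y_r\|_1\le8a(r)d_{\rm TV}(p_r,p_r')$ and $U-U'=Z-Z'+\sum_rY_r$. By (1),

$$\langle g-g',Z-Z'\rangle\le-\sum_r\mathbb E\langle G(U)-G(U'),Y_r\rangle .$$

In the $r$-th term, replace the pair $(\xi_r,\xi'_r)$ inside $U,U'$ by an independent copy. The term becomes zero, and $G(U)-G(U')$ moves by at most $8Ha(r)$ in $\ell_\infty$. This proves the first inequality.

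The same resampling gives $|\mathbb E\langle G(U),U-Z\rangle|\le\operatorname{dist}(p,0)$. The second inequality now follows from (1) and Jensen's inequality. ∎

**Definition 2.3.** A *certificate with reference law* $\bar p$ is a pair $(z,\ell)$ of the form

$$z=\sum_b\lambda_bZ_b,\qquad \ell(u)=\sum_b\lambda_b\langle g(Z_b,p^b),u-Z_b\rangle+\ell_0,\qquad \ell_0\ge\sum_b\lambda_b\operatorname{dist}(p^b,\bar p),$$

where the $(Z_b,p^b)$ are probes and the $\lambda_b$ are convex weights.

Lemma 2.2 and the triangle inequality give three properties.

- **(C1)** Two certificates with the same reference satisfy $\ell(z')+\ell'(z)\ge0$. In particular, $\ell(z)\ge0$.
- **(C2)** Certificates with the same reference form a convex set. Adding $\operatorname{dist}(\bar p,\bar p')$ to $\ell$ changes the reference to $\bar p'$.
- **(C3)** If the reference is $0$, then $\mathrm{Gap}(z)\le\max_{\mathcal Z}\ell$.

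## 3. Distributed algorithm for saddle point problems on simplices

### 3.1. Algorithm

The parameters are integers $T,B$ and a number $\Lambda\in[1,T]$. Put

$$\tau=1/T,\quad \rho=\tau\Lambda,\quad N=20T,\quad J=\lceil\log_2(10\kappa)\rceil,\quad H=2^J\Lambda\le20\kappa\Lambda,\quad \mathcal L=\ln(n\kappa T).$$

In stage $\sigma=0,\dots,J$, the symbols $f$ and $G$ refer to the objective multiplied by $2^\sigma\Lambda/L$. Its smoothness constant is $2^{\sigma-J}H\le H$.

At each iteration, a *sampling scheme* supplies a regularizer

$$R(v)=\sum_jv_j\ln v_j+\text{a linear term},\qquad |R|\le\Lambda\ \text{ on }\mathcal Z,$$

together with noise laws $p(v)$ and a reference law $\bar p$.

**Algorithm 1.** Take any $z^\circ\in\mathcal Z$. Set $z\in\arg\max_{u\in\mathcal Z}\langle G(z^\circ),u\rangle$ and $h=G(z)$. In each stage, repeat the following steps $N$ times.

1. Let $\bar v=\arg\max_{v\in\mathcal Z}\{\langle h,v\rangle-R(v)\}$ and $\mathcal C=\{v\in\mathcal Z:\mathrm{KL}(v\|\bar v)\le\rho\}$. For $v\in\mathcal C$ put $Z(v)=(1-\tau)z+\tau v$ and $g(v)=g(Z(v),p(v))$.
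2. With one batch, find $v_1,\dots,v_B\in\mathcal C$ (by Lemma 3.3) that have small regret
$$\mathsf r=\max_{v\in\mathcal C}\operatorname{avg}_b\big[\langle g(v_b),v-v_b\rangle-R(v)+R(v_b)\big].$$
3. With a second batch, compute $\hat g=\operatorname{avg}_bG(U_b)$, where the $U_b$ are fresh independent samples of the probes $(Z(v_b),p(v_b))$.
4. Let $v^+$ maximize $\langle\hat g,v\rangle-R(v)$ over $\mathcal C$. Let $\lambda\ge0$ be a Lagrange multiplier of the KL constraint, and set $\theta=1/(1+\lambda)$.
5. With $\hat v=\operatorname{avg}_bv_b$, replace $h,z$ by $h^+=(1-\theta)h+\theta\hat g$ and $z^+=(1-\theta)z+\theta Z(\hat v)$.

Double $h$ between stages. Output the last $z$.

The analysis maintains a certificate $(z,\ell)$ whose slope $\nabla\ell$ is close to $h$. Define

$$P=\max_{\mathcal Z}(\ell-R),\qquad \Phi=P+(T-1)\ell(z),\qquad \Psi=\max_{\mathcal Z}\ell+(T-1)\ell(z).$$

Then $|\Phi-\Psi|\le\Lambda$, and $\Psi\ge0$ by (C1). Also put $\eta=\sqrt\rho/60$ and $\mathsf d=T\operatorname{avg}_b\operatorname{dist}(p(v_b),\bar p)$.

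**Lemma 3.1.** Let $(z,\ell)$ be a certificate with reference $\bar p$. Suppose that $\|h-\nabla\ell\|_\infty$ and $\|\hat g-\operatorname{avg}_bg(v_b)\|_\infty$ are at most $\eta'\le\eta$. Then $\mathsf r+\mathsf d\ge0$, and there is a certificate $(z^+,\ell^+)$ with reference $\bar p$ such that $\|h^+-\nabla\ell^+\|_\infty\le\eta'$ and

$$\Phi^+-2\Lambda\le(1-\theta\tau)(\Phi-2\Lambda)-\tfrac{19}{20}\rho+2\theta(\mathsf r+\mathsf d). \tag{2}$$

*Proof.* Let $z_1=Z(\hat v)$ and $\ell_1(u)=\operatorname{avg}_b\langle g(v_b),u-Z(v_b)\rangle+\tau\mathsf d$. This is a certificate with reference $\bar p$. Take $\ell^+=(1-\theta)\ell+\theta\ell_1$. The claim on slopes is immediate.

Put $\hat R=\operatorname{avg}_bR(v_b)\ge R(\hat v)$. By the definition of $\mathsf r$, for all $v\in\mathcal C$,

$$T\ell_1(Z(v))=(T-1)\ell_1(z)+\ell_1(v)\le R(v)-\hat R+\mathsf r+\mathsf d. \tag{3}$$

At $v=\hat v$ this gives $0\le T\ell_1(z_1)\le\mathsf r+\mathsf d$.

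On $\mathcal Z$ we have $\mathrm{KL}(v\|\bar v)=R(v)-\langle h,v\rangle+\text{const}$. Hence $v^+$ maximizes $\langle h^+,v\rangle-R(v)$ over all of $\mathcal Z$. Complementary slackness gives $(1-\theta)\mathrm{KL}(v^+\|\bar v)=(1-\theta)\rho$. By Pinsker's inequality,

$$P^+\le\ell^+(v^+)-R(v^+)+\eta^2,\qquad \ell(v^+)-R(v^+)\le P-\mathrm{KL}(v^+\|\bar v)+2\eta\sqrt\rho .$$

Combining these with (3) at $v^+$, we get

$$P^+\le(1-\theta)(P-\rho)+\theta\big[-(T-1)\ell_1(z)-\hat R+\mathsf r+\mathsf d\big]+\rho/20. \tag{4}$$

Let $\mu=(T-1)(\ell(z_1)+\ell_1(z))$, which is nonnegative by (C1). We have

$$(T-1)\ell(z_1)=(1-\tau)\big((T-1)\ell(z)+\ell(\hat v)\big)\le(1-\tau)(\Phi+\hat R).$$

Since $-\tau\hat R\le\rho$, the bracket in (4) is at most $(1-\tau)\Phi+\rho-\mu+\mathsf r+\mathsf d$. Next,

$$(T-1)\ell^+(z^+)=(1-\theta)^2(T-1)\ell(z)+\theta(1-\theta)\mu+\theta^2(T-1)\ell_1(z_1),$$

which is at most $(1-\theta)(T-1)\ell(z)+\theta\mu+\theta(\mathsf r+\mathsf d)$. Adding this to (4) gives

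$$\Phi^+\le(1-\theta\tau)\Phi+(2\theta-1)\rho+\rho/20+2\theta(\mathsf r+\mathsf d).$$

This is (2), because $\rho=\tau\Lambda$. ∎

Let $\bar p_1,\dots,\bar p_N$ be the reference laws of a stage, and set $\bar p_0=\bar p_{N+1}=0$. Define the *loss* of the stage by

$$\mathrm{Loss}=\sum_{t=1}^N2\theta_t(\mathsf r_t+\mathsf d_t)+T\sum_{t=0}^N\operatorname{dist}(\bar p_t,\bar p_{t+1}).$$

Call a run *accurate* if every $\hat g$ in stage $\sigma$ has $\ell_\infty$-error at most $2^{\sigma-J}\eta$. In an accurate run, Lemma 3.1 applies at every iteration.

**Corollary 3.2.** Consider an accurate run in which $R$ never decreases within a stage. Suppose that every stage starting with $\Psi\le20\Lambda$ has $\mathrm{Loss}\le7\Lambda$. Then the output has gap at most $\varepsilon$ for the original objective.

*Proof.* Start with $\ell(u)=\langle G(z),u-z\rangle$ and reference $0$. By the choice of $z$, we have $\ell(u)\le\langle G(z)-G(z^\circ),u-z\rangle\le16\Lambda$. So $\Psi\le20\Lambda$ initially.

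If a stage starts with $\Psi\le20\Lambda$, then $(\Phi-2\Lambda)_+\le19\Lambda=\frac{19}{20}\rho N$. By (C2), a change of reference raises $\Phi$ by $T$ times the distance. Hence (2) gives $(\Phi-2\Lambda)_+\le\mathrm{Loss}$ at the end of the stage, and so $\Psi\le10\Lambda$. Doubling $f$ and $\ell$ gives a certificate for the next stage with $\Psi\le20\Lambda$.

After stage $J$, property (C3) bounds the original gap by $10L/2^J\le\varepsilon$. ∎

Step 2 uses a standard bound for stochastic dual averaging [17], proved in Appendix A.

**Lemma 3.3.** Suppose that, after choosing $v_b$, we can compute a random vector $q_b$ with conditional mean $\tilde g(v_b)$. Suppose also that $\mathbb E\|q_b-q_0\|_\infty^2\le V^2$, where $q_0$ is known at the start. Then the $v_b$ can be chosen so that the regret, with $\tilde g$ in place of $g$, is at most a random variable $X\ge0$ with $\mathbb EX\lesssim V\sqrt{\rho\mathcal L/B}$.

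If $B\ge CV^2\mathcal L^3/\rho$, Markov's inequality gives, with probability at least $0.99$,

$$\sum_{\text{all iterations of all stages}}2X\le\Lambda . \tag{5}$$

### 3.2. Sampling scheme and local model

All the vectors $q_b$ must come from a single batch, drawn before the $v_b$ are known. Coordinates with $v_j\le2\bar v_j$ will be handled by reweighting the samples. The remaining mass is $O(\rho)$ and will be handled by linearization. In this subsection $T\ge C\mathcal L^3$.

**Regularizer.** Let $\beta=\ln(2n^2T)+2$. Draw once independent exponential variables $E_1,\dots,E_n$ with mean $\beta$. Each stage starts with weights $w_j=1/n$ and uses

$$R(v)=\sum_jv_j\ln v_j+\sum_j\big(\ln(nw_j)-E_j\big)v_j .$$

Before each iteration, as long as some $j$ has $\bar v_j>w_j$, double this $w_j$ and recompute $\bar v$. Thus $\bar v_j\le w_j\le2$.

With probability at least $0.99$ we have $\max_jE_j\le\beta\ln(100n)$. Then $|R|\le\Lambda:=C_0\mathcal L^2$ for an absolute constant $C_0$. Put

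$$S=\{j:\bar v_j\ge\rho/n\},\qquad v_j^\flat=\min\{v_j,2\bar v_j\}\,\mathbf 1_{j\in S}.$$

The perturbation keeps $S$ small. The proof is in Appendix A.

**Lemma 3.4.** With probability at least $0.99$, $|S|\lesssim H^4\mathcal L^2$ at all iterations.

We have $t\ln t-t+1\ge\frac13\min\{(t-1)^2,|t-1|\}$, and KL dominates the squared Hellinger distance. So every $v\in\mathcal C$ satisfies

$$\sum_j\frac{(\min\{v_j,2\bar v_j\}-\bar v_j)^2}{\bar v_j}\le3\rho,\qquad\sum_j(v_j-2\bar v_j)_+\le3\rho,\qquad\sum_j(\sqrt{v_j}-\sqrt{\bar v_j})^2\le\rho. \tag{6}$$

In particular, $\|v-v^\flat\|_1\le5\rho$.

**Noise.** Let $o$ be the value of $z$ at the start of the stage. Put $d_j=e_j-o^{[j]}$ and $A\nu=\sum_j\nu_jd_j$. Then $v=o+Av$ for $v\in\mathcal Z$. Also, $o+A\nu\in\mathcal Z$ whenever $\nu\ge0$ has mass at most one in each block.

A vector $s$ records the mass placed on each coordinate during the stage. It starts at zero and grows by $\Delta s=\theta\tau\operatorname{avg}_bv_b^\flat$ after each iteration. Hence $s_j\le20$, $\|s\|_1\le40$ and $\Delta s_j\le2\tau w_j$.

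Let $\hat s_j$ be the least power of two that is at least $s_j+\tau w_j$. Set

$$K=\lfloor\log_2(32nT)\rfloor+1,\qquad\gamma=\frac{e^{-22}}K,\qquad\gamma'=\frac\gamma{320},\qquad a_j=\frac{\tau^2\rho\,w_j}{\gamma'\hat s_j}.$$

The ratio $w_j/\hat s_j$ is a power of two divided by $n$, and it lies in $[1/(32n),T]$. So $a_j$ belongs to a fixed list of at most $K$ values. Each value is $O(\tau\rho\mathcal L)$ and at most $\gamma$.

For each value $a$ in this list, take $k_a=\lfloor\gamma/a\rfloor$ draws of size $a$. Given an *intensity* $\nu\ge0$, a draw of size $a$ equals $ad_j$ with probability $\nu_j/(ak_a)$, for each $j$ with $a_j=a$. Otherwise it is zero. These outcomes are kept distinct even if some $d_j=0$, which can only overestimate distances.

The laws $\bar p$ and $p(v)$ have intensities

$$\gamma's\qquad\text{and}\qquad\nu(v)=\gamma's+\tau v^\flat,$$

respectively. Both have mass at most $\gamma/4$, so the zero outcome of each draw has probability at least $1/2$. Since $v^\flat\le2w$,

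$$a_j\nu_j(v)\ge\tau^2\rho\,\frac{w_j(s_j+\tau v_j^\flat)}{2(s_j+\tau w_j)}\ge\frac{\tau^2\rho}4\,v_j^\flat. \tag{7}$$

**Lemma 3.5.** For every $v\in\mathcal C$, the pair $(Z(v),p(v))$ is a probe. Moreover, one can draw $1+2|S|$ points of $\mathcal Z$, without knowing $v$, with the following property. For any $v\in\mathcal C$, the gradients at these points and at $o$ yield a vector $q$ with $\mathbb E\|q-q_0\|_\infty^2\lesssim H^2$, where $q_0=(\langle G(o),d_j\rangle)_j$. Its mean $\tilde g(v)$ satisfies

$$|\langle g(v)-\tilde g(v),v'-v\rangle|\lesssim H\tau\rho^2\mathcal L+H\sum_ja_jv_j^\flat\qquad\text{for all }v'\in\mathcal C. \tag{8}$$

*Proof.* *Feasibility.* We have $z=o+A\zeta$, where $\zeta$ starts at zero and $\zeta^+=(1-\theta\tau)\zeta+\theta\tau\hat v$. Since $(1-\tau)^{N+1}\ge e^{-22}$, we get $(1-\tau)\zeta\ge\gamma's$. For the same reason, each block of $(1-\tau)\zeta+\tau v$ has mass at most $1-e^{-22}$.

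The random point of $(Z(v),p(v))$ is $U=U^\circ+\delta$, where

$$U^\circ=o+A\big((1-\tau)\zeta-\gamma's\big)+\sum_r\xi_r,\qquad\delta=\tau A(v-v^\flat),\qquad\|\delta\|_1\le10\tau\rho .$$

The draws add mass at most $K\gamma=e^{-22}$. So both $U^\circ$ and $U^\circ+\delta$ lie in $\mathcal Z$, whatever the outcomes are.

*Estimator.* Sample the draws from $p(\bar v)$. For $j\in S$, obtain $U_{j,0}$ and $U_{j,1}$ from $U^\circ$ by replacing the first draw of size $a_j$ by $0$ and by $a_jd_j$. Query these points and $U^\circ$. None of them depends on $v$.

Let $\omega$ be the likelihood ratio of the draws under $p(v)$ against $p(\bar v)$. Let $\varsigma_j=-1$ in the $x$-block and $\varsigma_j=1$ in the $y$-block. Define $q$ by

$$(q-q_0)_j=\omega\Big[\langle G(U^\circ)-G(o),d_j\rangle+\mathbf 1_{j\in S}\frac{\varsigma_j}{a_j}\langle\nabla f(U_{j,1})-\nabla f(U_{j,0}),\delta\rangle\Big].$$

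The bracket is $O(H)$. In the chi-square divergence of one draw, the zero outcome contributes no more than all other outcomes together. This follows from Cauchy–Schwarz, since its probability is at least $1/2$. Hence (6) and (7) give

$$\ln\mathbb E\omega^2\le2\sum_{j\in S}\frac{\tau^2(v_j^\flat-\bar v_j)^2}{a_j\nu_j(\bar v)}\le24 .$$

This proves the second-moment bound.

*Bias.* From now on, expectations are under $p(v)$. Put $\mathsf e_j=\langle g(v),d_j\rangle-\tilde g_j(v)$. Since $A(v'-v)=v'-v$, the left side of (8) is $|\langle\mathsf e,v'-v\rangle|$. Smoothness gives $\|\mathsf e\|_\infty\le4H\|\delta\|_1\lesssim H\tau\rho$.

We need a sharper bound on average. Let

$$\psi(u)=f(u+\delta)-f(u)-\langle\nabla f(u),\delta\rangle,\qquad\text{so that}\quad|\psi|\le50H\tau^2\rho^2.$$

For $j\in S$ put $\psi_j=\mathbb E[\psi(U_{j,1})-\psi(U_{j,0})]/a_j$. The derivative $\langle\nabla f(U^\circ),d_j\rangle$ is within $8Ha_j$ of the quotient $(f(U_{j,1})-f(U_{j,0}))/a_j$. The same holds after all three points are shifted by $\delta$. Subtracting the two statements gives

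$$|\mathsf e_j|\le|\psi_j|+16Ha_j\qquad(j\in S).$$

The draws are independent, so $\sum_r\operatorname{Var}\big(\mathbb E[\psi(U^\circ)\mid\text{draw }r]\big)\le\operatorname{Var}\psi(U^\circ)$. Compare each outcome of a draw with its zero outcome. This shows that a draw of size $a$ contributes at least

$$\frac12\sum_{j\in S:\,a_j=a}\frac{\nu_j(v)}{ak_a}(a\psi_j)^2 .$$

Summing over all draws gives $\sum_{j\in S}a_j\nu_j(v)\psi_j^2\lesssim H^2\tau^4\rho^4$. By (7),

$$\sum_jv_j^\flat\mathsf e_j^2\lesssim H^2\tau^2\rho^3+H^2\sum_ja_j^2v_j^\flat .$$

Finally, let $u_j=|\sqrt{v'_j}-\sqrt{v_j^\flat}|$. By (6) and the definition of $S$, we have $\|u\|_2^2\le6\rho$. Also $|v_j'-v_j^\flat|\le2u_j\sqrt{v_j^\flat}+u_j^2$. Therefore

$$|\langle\mathsf e,v'-v^\flat\rangle|\lesssim\Big(\rho\sum_jv_j^\flat\mathsf e_j^2\Big)^{1/2}+\rho\|\mathsf e\|_\infty\lesssim H\tau\rho^2+H\rho\max_ja_j+H\sum_ja_jv_j^\flat .$$

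Applying this to both $v'$ and $v$ proves (8). ∎

In step 2, the root queries $B$ independent copies of these points in one batch. It uses the $b$-th copy only after choosing $v_b$, so Lemma 3.3 applies with $V=O(H)$.

### 3.3. Main result

**Theorem 3.6.** Let Assumption 2.1 hold. Run Algorithm 1 with the scheme of Section 3.2, the least $T$ such that $T\ge C\mathcal L^3\sqrt\kappa$, and $B=\lceil CH^2\mathcal L^3/\rho\rceil$. With probability at least $0.9$, all nodes obtain the same point $z\in\mathcal Z$ with $\mathrm{Gap}(z)\le\varepsilon$. The number of communication rounds is

$$O\Big(D\sqrt{L/\varepsilon}\,\ln^4(nL/\varepsilon)\Big)=\tilde O\Big(\sqrt{\chi L/\varepsilon}\Big).$$

Each node makes $\tilde O(\kappa^7)$ gradient calls, all at points of $\mathcal Z$.

*Proof.* There are $O(T\ln\kappa)$ batches. We abort if the bound of Lemma 3.4 fails, so each batch has $\tilde O(\kappa^{5/2}\cdot\kappa^4)$ points. This gives both counts.

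Each coordinate of $G$ varies by at most $4\cdot2^{\sigma-J}H$ on $\mathcal Z$. By Hoeffding's inequality, the run is accurate with probability at least $0.99$. Assume this, together with (5), the bound $|R|\le\Lambda$ and the event of Lemma 3.4. By Corollary 3.2, it remains to bound the loss of a stage that starts with $\Psi\le20\Lambda$. Let $w^*$ be the final weights of this stage.

*The weights bound the loss.* Write $s^+=s+\Delta s$. Since $s_j^++\tau/n\le3(s_j+\tau w_j)$,

$$\sum_ta_j\Delta s_j\le\frac{3\tau^2\rho\,w_j^*}{\gamma'}\sum_t\frac{\Delta s_j}{s_j^++\tau/n}\le\frac{3\tau^2\rho\,w_j^*}{\gamma'}\ln(1+20nT)\lesssim\tau^2\rho\mathcal L^2w_j^*. \tag{9}$$

Adding or removing intensity $\iota$ at size $a$ moves a noise law by at most $64Ha\iota$. Thus $\mathsf d\le64H\sum_ja_j\operatorname{avg}_b(v_b^\flat)_j$. With (8), we get

$$2\theta(\mathsf r+\mathsf d)\le2X+O\Big(H\tau\rho^2\mathcal L+HT\sum_ja_j\Delta s_j\Big).$$

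The reference law moves in two ways.

- The growth of $s$ costs $O(H\sum_ja_j\Delta s_j)$ per iteration, which is covered by (9).
- When $a_j$ changes, the intensity $\gamma's_j^+$ moves to another size. For both the old and the new size, $a_j\gamma's_j^+\le2\tau^2\rho w_j^*$. A change requires $w_j$ or $\hat s_j$ to at least double, so it happens $O(\mathcal L)$ times for each $j$. The final return to the law $0$ obeys the same bound.

Summing these terms and using (5) and (9), we obtain

$$\mathrm{Loss}\le\Lambda+\vartheta\,(\Lambda+\|w^*\|_1),\qquad\vartheta\lesssim H\tau\rho\mathcal L^2\lesssim\kappa\mathcal L^6/T^2. \tag{10}$$

*The loss bounds the weights.* Up to a constant, $P$ is a sum of two log-sum-exp functions. Doubling $w_j$ changes it by $\ln(1-v'_j/2)$, where $v'$ maximizes $\ell-R$. At that moment $v'_j\ge e^{-2\eta}\bar v_j\ge w_j/2$. So $\Phi$ drops by at least a quarter of the increase of $w_j$.

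The potential starts at most $21\Lambda$ and always stays at least $-\Lambda$. By (2), an iteration raises it by at most $3\rho$ plus that iteration's share of the loss. Hence

$$\|w^*\|_1\le1+4(22\Lambda+3\rho N+\mathrm{Loss})\le329\Lambda+4\,\mathrm{Loss}. \tag{11}$$

The choice of $T$ makes $\vartheta\le1/330$. Then (10) and (11) give $\mathrm{Loss}\le3\Lambda$. ∎

### 3.4. Discussion for short messages

With one vector per message, Theorem 3.6 gives $\tilde O(D\sqrt\kappa+\kappa^7)$ rounds. A simpler scheme, analyzed in Appendix A, needs far fewer gradients.

**Theorem 3.7.** Let Assumption 2.1 hold and let $T\ge C\mathcal L\kappa^{2/3}$. Gap $\varepsilon$ can be reached with probability at least $0.9$ using $O(T\ln\kappa)$ batches and $\tilde O(T+\kappa^2/T)$ gradient calls per node. If a round allows only one vector per message and one call per node, a suitable $T$ gives

$$\tilde O\big(\sqrt D\,\kappa+D\kappa^{2/3}\big)=\tilde O\big(\chi^{1/4}\kappa+\sqrt\chi\,\kappa^{2/3}\big)\quad\text{rounds}.$$

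Up to logarithms this is never worse than $D\kappa$, and the gain is a factor $\min\{\sqrt D,\kappa^{1/3}\}$. The table compares the bounds on simplices, with logarithms omitted.

| Method | Objective | Rounds | Calls per node |
|---|---|---|---|
| Decentralized Mirror-Prox [1] | general | $\sqrt\chi(L+M)/\varepsilon$ | $(L+M)/\varepsilon$ |
| Mirror-Prox [2] on a spanning tree | general | $D\kappa$ | $\kappa$ |
| Method of [6] on a spanning tree | bilinear | $D\kappa^{2/3}$ | $\kappa^{2/3}$ |
| Theorem 3.7 with the least $T$ | general | $D\kappa^{2/3}$ | $\kappa^{4/3}$ |
| **Theorem 3.6** | general | $D\kappa^{1/2}$ | $\kappa^7$ |

## 4. Lower bounds for distributed saddle point problems

Algorithm 1 is not a linear span method, so we need a wider class than that of [1]. Some limit on oracle calls is necessary, since otherwise each node could tabulate its function and send the table.

**Assumption 4.1.** The algorithm runs in synchronous rounds, with arbitrary messages between neighbors, arbitrary local computation and shared randomness. Node $i$ accesses $f_i$ through at most $Q$ calls in total. Each call returns $f_i$ and $\nabla f_i$ at an adaptively chosen feasible point.

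**Theorem 4.2.** Let $\kappa\ge C$, $Q\ge1$ and $n_x=n_y\ge CmQ\kappa^4$. Consider an algorithm satisfying Assumption 4.1 that reaches gap $\varepsilon$ with probability at least $1/2$ on every admissible problem.

1. Under Assumption 2.1, it needs $\Omega(D\sqrt\kappa)$ rounds on every connected graph.
2. On a path with $m$ divisible by three, it needs $\Omega(m\sqrt\kappa)=\Omega(\sqrt{\chi\kappa})$ rounds, where $W$ is the Laplacian. This holds even if every $f_i$ is convex-concave and $L$-smooth.
3. For Euclidean unit balls and Euclidean smoothness, both bounds hold with $\kappa$ in place of $\sqrt\kappa$.

The number of calls in Theorem 3.6 is only polylogarithmic in $n$. So the two theorems match up to logarithms once $n$ is polynomially large in $m$ and $\kappa$.

The proof is in Appendix B. It splits a bilinear chain [18] between distant nodes, as in [19, 1]. The chain is hidden by flattening it near zero, in the manner of [20].

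## 5. Application to polytopes and local variables

Suppose the two feasible sets are convex hulls of $n$ known points in total, each within distance $R_0$ of the center of its set in some norm. Let $f$ be $L$-smooth in that norm. Passing to the weights of these points gives Assumption 2.1 with constant $O(LR_0^2)$. Hence $\tilde O(DR_0\sqrt{L/\varepsilon})$ rounds suffice. This covers $\ell_1$-balls.

In [1], the function $f_i$ may also depend on local variables $u_i=(p_i,q_i)$. Let their prox-functions have total range $R_0^2$. Let $L$ and $L_c$ bound the global and the mixed smoothness constants of each $f_i$. Put $\varphi_i(z)=\min_{p_i}\max_{q_i}f_i$.

**Corollary 5.1.** Suppose the nodes can solve regularized problems in their local variables exactly. Then gap $3\varepsilon$ for $\frac1m\sum_i\varphi_i$ is reached with probability at least $0.9$ in $\tilde O\big(D(\sqrt{L/\varepsilon}+L_cR_0/\varepsilon)\big)$ rounds.

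*Proof.* Regularize the local variables with weight $\varepsilon/R_0^2$. This changes $\varphi_i$ by at most $\varepsilon$ and keeps it convex-concave. By strong monotonicity, the local solution $u_i(z)$ is $(L_cR_0^2/\varepsilon)$-Lipschitz. The gradient $\nabla_zf_i(z,u_i(z))$ of the regularized function is therefore $(L+L_c^2R_0^2/\varepsilon)$-Lipschitz. Apply Theorem 3.6. ∎

This bound does not involve the smoothness in the local variables. It does not improve the exponent of $\varepsilon$ in the coupling term.

## 6. Conclusion

On high-dimensional simplices, smooth convex-concave problems require $\tilde\Theta(D\sqrt{L/\varepsilon})$ communication rounds when the number of oracle calls is polylogarithmic in the dimension and a sufficiently large polynomial in $L/\varepsilon$. Decentralized Mirror-Prox is therefore suboptimal in communication for the entropic setup. We have not optimized the $\tilde O(\kappa^7)$ gradient count. The best count at the optimal number of rounds remains open, as does the optimal exponent with strongly coupled local variables.

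## Appendix A. Missing proofs from Section 3

### Proof of Lemma 3.3

Let $d(v)=C\ln n\,\|v-\bar v\|_{1+1/\ln n}^2$. This function is $1$-strongly convex in $\ell_1$, and it is $O(\rho\ln n)$ on $\mathcal C$. Put $\phi(v)=\langle q_0,v\rangle-R(v)$ and

$$F_b(v)=\sum_{r=1}^b\langle q_r-q_0,v\rangle+b\,\phi(v)-d(v)/\alpha,\qquad v_b=\arg\max_{\mathcal C}(F_{b-1}+\phi).$$

Strong concavity gives

$$\max_{\mathcal C}F_b\le\max_{\mathcal C}F_{b-1}+\langle q_b,v_b\rangle-R(v_b)+\tfrac\alpha2\|q_b-q_0\|_\infty^2.$$

Summing over $b$, we get for every $v\in\mathcal C$

$$\sum_b\big[\langle q_b,v-v_b\rangle-R(v)+R(v_b)\big]\le\frac{\max_{\mathcal C}d}{\alpha}+\frac\alpha2\sum_b\|q_b-q_0\|_\infty^2 .$$

The martingale differences $M_b=\tilde g(v_b)-q_b$ add at most

$$2\sqrt\rho\,\Big\|\sum_bM_b\Big\|_\infty+\Big|\sum_b\langle M_b,\bar v-v_b\rangle\Big|.$$

Use the standard inequality $\mathbb E\|\sum_bM_b\|_\infty^2\lesssim\ln n\sum_b\mathbb E\|M_b\|_\infty^2$ for the first term, and orthogonality for the second. With $\alpha=\sqrt{\rho\mathcal L/(BV^2)}$, all four terms have mean $O(V\sqrt{B\rho\mathcal L})$. Divide by $B$. ∎

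### Proof of Lemma 3.4

In each stage, $h$ lies in the convex hull of $G(\mathcal Z)$. We first build a small net for this hull, modulo vectors that are constant on each block.

Put $\Gamma_j(u)=\langle G(u),e_j-u^{[j]}\rangle$. Then $\Gamma(u)-G(u)$ is constant on each block. Let $\hat u$ be the average of $k$ independent random vertices of $\mathcal Z$ with mean $u$.

For $t\in[0,1]$, the function $f_t(u)=f(u+t(e_j-u^{[j]}))$ is $H$-smooth on $\mathcal Z$. Replacing the vertices by their means one at a time gives $|\mathbb Ef_t(\hat u)-f_t(u)|\le8H/k$. Moreover, $(f_t-f_0)/t$ is within $2Ht$ of $\varsigma_j\Gamma_j$. Thus

$$|\mathbb E\Gamma_j(\hat u)-\Gamma_j(u)|\le4Ht+\frac{16H}{kt}\le\frac12\qquad\text{for }t=\frac1{16H},\quad k=\lceil1024H^2\rceil .$$

So, modulo block constants, $h$ is within $1/2$ of a convex combination of the at most $n^{2k}$ vectors $G(\hat u)$. By Hoeffding's inequality, that combination is within $1/2$ of an average of $O(H^2\ln n)$ of them. This gives a deterministic $1$-net $\mathcal N$ in $\ell_\infty$ with $\ln|\mathcal N|\lesssim H^4\ln^2n$.

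Let $j\in S$. Since $\rho\ge1/T$ and $0\le\ln(nw_j)\le\ln(2n)$, the value $h_j+E_j$ is within $\ln(2n^2T)$ of the maximum over its block. For the nearest $h'\in\mathcal N$, the value $h'_j+E_j$ is then within $\beta$ of its block maximum.

Fix $h'$, a block and an integer $q$ smaller than the block size. Condition on the set of indices of the $q$ largest values $h'_j+E_j$, and on all the other values. Let $b$ be the largest of the other values. The top $q$ values are now independent, each conditioned to exceed $b$. By memorylessness, each exceeds $b+\beta$ with probability at least $1/e$.

Hence more than $q$ values lie within $\beta$ of the maximum with probability at most $(1-1/e)^q$. A union bound over $\mathcal N$, the blocks and the stages finishes the proof. ∎

### Proof of Theorem 3.7

Take $R(v)=\sum_jv_j\ln v_j$ and $\Lambda=2\mathcal L$. Use $k=\lfloor1/\rho\rfloor$ draws of size $\tau/k$. Under $p(v)$, a draw is $(\tau/k)(e_j+e_{j'})$, where $j\sim v_x$ and $j'\sim v_y$ are independent. The random point is $U=(1-\tau)z+\sum_r\xi_r$, which lies in $\mathcal Z$.

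Take $\bar p=p(\bar v)$. For $v\in\mathcal C$,

$$\operatorname{dist}(p(v),\bar p)\lesssim H\tau^2\rho^{3/2},\qquad\operatorname{dist}(p(v),0)\lesssim H\tau^2\rho .$$

The next center is $v^+\in\mathcal C$, so the first bound also covers the changes of reference inside a stage.

Given $v\in\mathcal C$, form $\tilde v$ as follows. Cut $v$ at $2\bar v$, and spread the mass removed from each block proportionally to $\bar v$. By (6), $\|v-\tilde v\|_1\le6\rho$. In each block, the ratio $\tilde v_j/\bar v_j$ is at most $3$, and under $\bar v$ it has mean $1$ and variance at most $3\rho$. Hence the likelihood ratio $\omega$ of $p(\tilde v)$ against $\bar p$ satisfies

$$\mathbb E\omega^4\le(1+C\rho)^{2k}\lesssim1.$$

Sample $U_0,\dots,U_B$ independently from the probe $(Z(\bar v),\bar p)$. Put $q_0=G(U_0)$ and $q_b=q_0+\omega_b(G(U_b)-q_0)$, where $\omega_b$ is computed for $v_b$.

The mean of this estimator is $\tilde g(v)=g(Z(\tilde v),p(\tilde v))$. Coupling the draws gives $\|\tilde g(v)-g(v)\|_\infty\le6H\tau\rho$. Since $\mathcal C$ has diameter at most $4\sqrt\rho$, we get $\mathsf r\le X+24H\tau\rho^{3/2}$.

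One draw changes a coordinate of $G(U)$ by at most $4H\tau/k$. McDiarmid's inequality and Cauchy–Schwarz then give $V^2\lesssim H^2\tau^2\rho\mathcal L$. So $B=\lceil CH^2\tau^2\mathcal L^4\rceil$ ensures (5). McDiarmid's inequality for the $kB$ draws of step 3, with the smoothness constant $2^{\sigma-J}H$, shows that the run is accurate with probability at least $0.99$.

Altogether,

$$\mathrm{Loss}\le\Lambda+O(H\tau\sqrt\rho)\,\Lambda\le7\Lambda,$$

because $H\tau\sqrt\rho\lesssim\kappa(\mathcal L/T)^{3/2}$. Corollary 3.2 applies.

With pipelining, the number of rounds is $\tilde O(DT+\kappa^2/T)$. Take $T$ to be the larger of $\lceil\kappa/\sqrt D\rceil$ and its least admissible value. ∎

## Appendix B. Proof of the lower bounds from Theorem 4.2

**Construction.** In this appendix $N$ is the length of the chain. Let $\alpha=1/N$ on simplices and $\alpha=1/\sqrt N$ on balls. Let $\delta=c_1\alpha/N$, where $c_1$ is a small constant.

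Fix a smooth function $\omega_0$ with $|\omega_0|\le2$, equal to the identity on $[-1,1]$ and to zero outside $[-2,2]$. Put

$$\omega(s)=\delta\omega_0(s/\delta),\qquad\phi(s,t)=st-\omega(s)\omega(t).$$

Both $\phi$ and $\nabla\phi$ vanish on $[-\delta,\delta]^2$.

Let $c_0=2\max|\omega_0''|$. Define $\beta$ by $\beta(0)=\beta'(0)=0$ and $\beta''=c_0\mathbf 1_{[-2\delta,2\delta]}$. Then $0\le\beta(s)\le2c_0\delta|s|$. Put $b(x,y)=\sum_j\beta(x_j)-\sum_j\beta(y_j)$.

Choose uniformly at random $N$ distinct coordinates $x_{(1)},\dots,x_{(N)}$ of $x$, and likewise $y_{(1)},\dots,y_{(N)}$ of $y$. Define

$$f^{\mathcal A}=b+\alpha y_{(1)}-\sum_{t=1}^N\phi(x_{(t)},y_{(t)}),\qquad f^{\mathcal B}=b+\sum_{t=1}^{N-1}\phi(x_{(t)},y_{(t+1)}).$$

In each function, a coordinate enters at most one $\phi$-term, and $|\omega''(s)\omega(t)|\le\beta''(s)$. Hence both functions are convex-concave. They are $C_1$-smooth in $\ell_2$ for an absolute constant $C_1$, and therefore also in $\ell_1$.

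Take node sets $\mathcal A,\mathcal B$ of equal size at distance $D'$. In part 1 they are two single nodes at distance $D$. In part 2 they are the first and last thirds of the path, whose Laplacian has $\chi\le m^2$.

Give these nodes $f^{\mathcal A}$ and $f^{\mathcal B}$, respectively, multiplied by $Lm/(3C_1|\mathcal A|)$. Give all other nodes zero. Then $f=LF/(3C_1)$ with $F=f^{\mathcal A}+f^{\mathcal B}$, and the smoothness requirements hold.

**Gap.** With $x_{(0)}=\alpha$, the function $F$ is within $8N\delta^2$ of

$$2b+\sum_{t=1}^Ny_{(t)}\big(x_{(t-1)}-x_{(t)}\big).$$

Let $x^\circ,y^\circ$ equal $\alpha$ on the chosen coordinates and zero elsewhere. Both points are feasible. If $|\hat x_{(N)}|\le\delta$, then

$$F(\hat x,y^\circ)-F(x^\circ,\hat y)\ge\alpha(\alpha-\delta)-16N\delta^2-8c_0N\delta\alpha\ge\alpha^2/2 .$$

So the gap of $f$ exceeds $\varepsilon$ if $N=\lfloor c\sqrt\kappa\rfloor$ on simplices, or if $N=\lfloor c\kappa\rfloor$ on balls.

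**Progress.** Fix the random bits of the algorithm. Let $j_1,\dots,j_{2N}$ be the indices of $y_{(1)},x_{(1)},\dots,y_{(N)},x_{(N)}$. *Link* $r$ is the $\phi$-term with endpoints $j_r$ and $j_{r+1}$. The set $\mathcal A$ owns the odd links, and $\mathcal B$ owns the even links.

A call made after $t$ rounds belongs to *period* $\lfloor t/D'\rfloor+1$. Consider a modified run in which calls of period $r$ are answered with all links of index above $r$ deleted. Each node is cut off after $Q$ calls.

During period $r$ of this run, the states of all nodes are determined by $j_1,\dots,j_{r+1}$. The states in the set that does not own link $r$ are determined by $j_1,\dots,j_r$. Indeed, $j_{r+1}$ first enters the run in period $r$, at distance at least $D'$ from that set.

Thus a query is determined by an initial part of the chain that contains no endpoint of the caller's deleted links. Given that part, each such endpoint is uniform on the unused coordinates of its block.

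A feasible point has at most $2/\delta^2$ coordinates above $\delta$ in absolute value. So a given call has such a coordinate at an endpoint of one of its deleted links with probability at most $4N/(\delta^2(n_x-N))$. If this happens for no call, the modified run coincides with the real one.

After fewer than $(2N-2)D'$ rounds, the output of the modified run is determined by $j_1,\dots,j_{2N-1}$. The same bound then applies to the event $|\hat x_{(N)}|>\delta$. The success probability is therefore at most

$$\frac{4N(mQ+1)}{\delta^2(n_x-N)}<\frac12,$$

since $N/\delta^2\lesssim\kappa^4$ in both geometries. Averaging over the random bits, some fixed instance is solved with probability below $1/2$. Hence at least $(2N-2)D'$ rounds are necessary, which proves all three parts. ∎
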